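# Path Sampling When Only the Prior Is Known to Mix: A Universal Path for Weak Gaussian Data, and Its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path sampling converts draws from a continuum of densities into an estimate of a normalizing constant. Guarantees on its running time usually rest on convexity, or on assumptions about the whole path. We show that a mixing assumption at one endpoint can suffice. Consider a nonlinear regression with $m$ Gaussian observations, a Lipschitz regression function, a prior satisfying a Poincaré inequality, and polynomially bounded second derivatives. Let $\tau$ be the largest Fisher information in any direction, multiplied by the Poincaré constant. If $\tau\le c/\log m$ and the data come from the model, then one Langevin run along an explicit path, started at a prior draw, yields the marginal likelihood and a posterior draw to fixed accuracy in polynomial time. No log-concavity is needed, and prior and posterior may be of order $m/\log m$ nats apart. The order $1/\log m$ is best possible: at any larger order, every method needs superpolynomially many evaluations of the regression function on some such model. Below the threshold, a draw from the geometric path can still require $\exp(cm/\log m)$ evaluations. We also compute in polynomial time, from two draws, the normalizing constant of any smooth $d$-dimensional density whose negative curvature is at most $c/\log d$ times its spectral gap.

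*Key words and phrases:* Bayes factor, Fisher information, Hermite expansion, Langevin diffusion, marginal likelihood, Poincaré inequality, thermodynamic integration.

## 1. THE NEED FOR PATHS THAT CAN BE SAMPLED

The ability to draw from a density $p(\omega)=q(\omega)/z$ does not tell us $z$. Path sampling (Gelman and Meng, 1998) closes this gap by linking $q$ to a known density through a family $q(\omega|\theta)$ and integrating

$$\frac{d}{d\theta}\log z(\theta)=E_\theta[U(\omega,\theta)],\qquad U=\frac{\partial}{\partial\theta}\log q(\omega|\theta). \tag{1}$$

Gelman and Meng found the path of smallest variance, doubted that it could be realized, and asked for simple general paths that work well. The number of exact draws needed along a tempering path is now well understood (Guo et al., 2026). The remaining difficulty is to make those draws. A user may trust a sampler at one end of a path and know nothing about the densities in the middle.

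The running-time guarantees known to us avoid this difficulty in one of two ways. Some assume log-concavity, which the intermediate densities inherit (Brosse, Durmus and Moulines, 2018; Ge, Lee and Lu, 2020). Others impose a condition on the entire path, such as a uniform Poincaré inequality (Andrieu, Ridgway and Whiteley, 2016) or a bound on its Wasserstein action (Guo, Tao and Chen, 2025; see also He et al., 2026). Such conditions do not follow from good behavior at the endpoints. Geometric tempering can be exponentially slow for a well-conditioned target (Chehab et al., 2025), and posterior sampling can be intractable when prior sampling is easy (Gupta et al., 2024).

We ask how far one can travel from a density about which only a spectral gap is known. The paper has four aims. First, we describe a path from prior to posterior that can be followed in polynomial time in every smooth Gaussian regression model whose Fisher information is small relative to the spectral gap of the prior, for data generated by the model (Section 2). Second, we use it to compute normalizing constants of weakly nonconvex targets, with no data involved (Section 2.3). Third, we explain why the path works, through a dimension-free bound on correlations under the posterior diffusion (Sections 3 and 4). Fourth, we show by two examples that our bound on the Fisher information has the correct order, and that the geometric path has no comparable guarantee (Section 5).

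## 2. A NOISE PATH FOR MARGINAL LIKELIHOODS

### 2.1 The Model and the Basic Identity

Let $\omega\in\mathbb R^d$ have prior density $p_0\propto e^{-V}$, and let

$$y=F(\omega)+g,\qquad g\sim N(0,I_m), \tag{2}$$

with $g$ independent of $\omega$. Write $\phi$ for the standard normal density. Our target is

$$\lambda=\log p(y)=\log\int\phi(y-F(\omega))\,p_0(\omega)\,d\omega .$$

We make three assumptions.

**(A1)** $\operatorname{var}_{p_0}f\le E_{p_0}|\nabla f|^2$ for all $f\in W^{1,2}(p_0)$.

**(A2)** The Jacobian satisfies $\|\nabla F(\omega)\|_{\rm op}^2\le\tau$ for all $\omega$, where $\tau>0$.

**(A3)** $V$ and $F$ are twice continuously differentiable, and $\nabla V$ and $\nabla F$ are $L$-Lipschitz (the latter in operator norm), where $L\ge1$.

Assumption (A2) says that the Fisher information matrix is at most $\tau I$. The unit constants in (2) and (A1) only fix the scales. For Poincaré constant $C_P$, Lipschitz constant $\Lambda$ and noise variance $\sigma^2$, one has $\tau=C_P\Lambda^2/\sigma^2$. The constant $L$ can be large, since it affects only a step size. Throughout, $c$ and $C$ denote positive universal constants.

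Draw one vector $\xi\sim N(0,I_m)$. For $0\le\theta\le\pi/2$, rotate it into the residual:

$$G_\theta(\omega)=(y-F(\omega))\sin\theta+\xi\cos\theta,\qquad G'_\theta(\omega)=(y-F(\omega))\cos\theta-\xi\sin\theta .$$

Define the

$$\text{noise path,}\qquad q(\omega|\theta)=p_0(\omega)\,\phi(G_\theta(\omega)). \tag{3}$$

Then $z(0)=\phi(\xi)$ and $z(\pi/2)=p(y)$, so (1) gives

$$\lambda=\log\phi(\xi)+\int_0^{\pi/2}E_\theta[U(\omega,\theta)]\,d\theta,\qquad U=-\langle G_\theta,G'_\theta\rangle . \tag{4}$$

Here $E_\theta$ and $\operatorname{var}_\theta$ refer to $p(\omega|\theta)=q(\omega|\theta)/z(\theta)$, with $(y,\xi)$ held fixed. An unsubscripted $E$ averages over the data as well.

The reason for choosing (3) is the following. If $y$ was generated from $\omega^*$ and $g$, then

$$y_\theta=y\sin\theta+\xi\cos\theta=F(\omega^*)\sin\theta+(g\sin\theta+\xi\cos\theta), \tag{5}$$

and the last term is standard normal. Thus $p(\omega|\theta)$ is the exact posterior, given $y_\theta$, in the correctly specified model with regression function $F\sin\theta$. The geometric path $p_0(\omega)\phi(y-F(\omega))^\beta$ inflates the assumed noise but leaves the data unchanged, so its intermediate models are misspecified.

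### 2.2 The Estimator and Its Error

The Langevin diffusion for $p(\omega|\theta)$ is

$$dX_t=\big[-\nabla V(X_t)+\sin\theta\,\nabla F(X_t)^{\mathsf T}G_\theta(X_t)\big]dt+\sqrt2\,dB_t. \tag{6}$$

Put $h=\pi/(2N)$ and $\theta_k=kh$. Start from an independent draw $\omega_0\sim p_0$. For $k=1,\dots,N$, obtain $\omega_k$ from $\omega_{k-1}$ by $2M$ Euler steps of size $T/M$ for (6) at $\theta=\theta_k$. Report $\omega_N$ and

$$\hat\lambda=\log\phi(\xi)+h\sum_{k=1}^N U(\omega_k,\theta_k). \tag{7}$$

**THEOREM 1.** *There is a universal constant $C_0$ with the following property. For $\varepsilon,\delta\in(0,1/2]$, set*

$$T=C_0\log\frac{m}{\varepsilon\delta},\qquad N=\Big\lceil\frac{C_0m}{\varepsilon^2\delta}\Big\rceil,\qquad M=\Big\lceil C_0\,dm\Big(\frac{LTN}{\delta}\Big)^2\Big\rceil .$$

*Assume (A1)–(A3) with $\tau\le1/T$, and let $y$ be generated by the model (2). Then*

$$\Pr\big(|\hat\lambda-\log p(y)|>\varepsilon\big)\le\delta .$$

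*Moreover, the total variation distance between the law of $\omega_N$ given $y$ and the posterior $p(\omega|y)$ has expectation at most $\delta$.*

The number of Euler steps, $2NM$, is polynomial in $d,m,L,1/\varepsilon$ and $1/\delta$; we have not tried to optimize it. The total diffusion time, $2NT$, is nearly linear in $m$ and does not involve $d$ or $L$.

The hypothesis limits the information in each direction, but the total can be large. For a normal prior and $F(\omega)=\sqrt\tau\,\omega$, the expected Kullback–Leibler divergence of posterior from prior is $(m/2)\log(1+\tau)$. At $\tau=1/T$ this is of order $m/\log m$, and importance sampling from the prior needs $\exp(cm/\log m)$ draws (see Chatterjee and Diaconis, 2018).

### 2.3 Normalizing Constants Without Data

The requirement that $y$ come from the model is harmless when we simulate $y$ ourselves.

**COROLLARY 1.** *Let $p=e^{-V}/z$ satisfy (A1), with $V$ twice continuously differentiable and $-\rho I\preceq\nabla^2V\preceq LI$, where $L\ge1$. Take $T$ as in Theorem 1 with $m=d$, and suppose that $\rho\le1/(2T)$. From two independent draws from $p$, one can estimate $\log z$ within $2\varepsilon$, with probability at least $1-2\delta$, using a number of evaluations of $V$ and $\nabla V$ and of other operations that is polynomial in $d,L,1/\varepsilon$ and $1/\delta$.*

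PROOF. Take $p_0=p$, $\tau=1/T$ and $F(\omega)=\sqrt\tau\,\omega$. Use one draw, $\omega^*$, to generate $y$, and use the other as $\omega_0$. Theorem 1 estimates $\log p(y)$. On the other hand,

$$z\,p(y)=\int e^{-V(\omega)}\phi(y-\sqrt\tau\,\omega)\,d\omega ,$$

and the negative logarithm of this integrand has Hessian between $(\tau/2)I$ and $(L+1)I$.

For a potential with known minimizer and Hessian between $\mu I$ and $L'I$, Ge, Lee and Lu (2020) estimate the integral within a factor $1\pm\varepsilon$, with probability $3/4$, in time polynomial in $d$, $L'/\mu$ and $1/\varepsilon$. Taking medians reduces the failure probability. To find the minimizer, run gradient descent from $\omega^*$, where the gradient has second moment at most $CLd$. Convergence is geometric. Subtracting the small remaining linear term makes the last iterate an exact minimizer, at negligible cost in the integral. Finally, subtract the two estimated logarithms. □

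In scale-free terms the condition is $\rho\,C_P\le c/\log d$ at fixed accuracy. The two draws need only be accurate in total variation. Under (A1), Langevin Monte Carlo supplies them in polynomial time from a suitable start (Chewi et al., 2022).

### 2.4 Connections with Earlier Methods

Annealing by adding noise to the data is not a new idea. It keeps the model on the Nishimori line (Iba, 1999), and it underlies the identity of Guo, Shamai and Verdú (2005) and stochastic localization (Eldan, 2013). The closest algorithm we know is that of Xun, Gupta and Price (2025). They anneal the measurement noise in linear models with log-concave or locally log-concave priors. Following a path with a single chain is standard (e.g., Neal, 2001).

What we add is a proof that (A1) and (A2) are enough. We never establish a spectral gap for any posterior. The chain has to equilibrate only $U$, which is a linear combination of a constant and the fixed functions $F_1,\dots,F_m,|F|^2$. We show next that every function chosen before seeing the data equilibrates quickly.

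## 3. A THEORETICAL INVESTIGATION OF THE POSTERIOR DIFFUSION

### 3.1 A Conditional Poincaré Inequality in Low Degree

In this section we work with model (2) under (A1)–(A3). We regard a function of $(\omega,y)$ as a function $f(\omega,g)$ of the independent pair $(\omega,g)$, and write $\|f\|^2=E|f|^2$. Let $f_j$ be the component of $f$ of Hermite degree $j$ in $g$, with coefficients depending on $\omega$. Define $f_{<J}$ and $f_{\ge J}$ accordingly. Differentiation in $\omega$ with $y$ held fixed is the operator

$$Df=\nabla_\omega f-\nabla F(\omega)^{\mathsf T}\nabla_gf .$$

**LEMMA 1.** *Let $J\ge1$ be an integer with $\tau J\le1/4$. If $f$ and its first weak derivatives are square integrable, then*

$$E\operatorname{var}(f\,|\,y)\le8\|Df\|^2+3\|f_{\ge J}\|^2. \tag{8}$$

PROOF. By (A1), Lipschitz functions have moments of all orders under $p_0$. Consider the linear map

$$Q(g)\mapsto\int Q(F(\omega)+g)\,p_0(\omega)\,d\omega$$

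on polynomials of degree less than $J$. It is the identity plus a map that lowers degree, so it is invertible. We can therefore choose such a $Q$ for which $u=f-Q(y)$ satisfies

$$\int u_j(\omega,g)\,p_0(\omega)\,d\omega=0\quad\text{for all }g\text{ and all }j<J. \tag{9}$$

Since $Q(y)$ is a function of $y$ alone, $Du=Df$. Since it has degree less than $J$ in $g$, we also have $u_{\ge J}=f_{\ge J}$.

The operator $\nabla_\omega$ preserves Hermite degree. The operator $\nabla_g$ lowers it by one, and $\|\nabla_gu_{j+1}\|^2=(j+1)\|u_{j+1}\|^2$. Hence

$$\nabla_\omega u_j=(Df)_j+\nabla F^{\mathsf T}\nabla_gu_{j+1}.$$

For $j<J$, apply (A1) at each fixed $g$, using (9), and then apply (A2):

$$\|u_j\|\le\|\nabla_\omega u_j\|\le\|(Df)_j\|+\sqrt{\tau(j+1)}\,\|u_{j+1}\|\le\|(Df)_j\|+\tfrac12\|u_{j+1}\| .$$

Minkowski's inequality over $j<J$ gives

$$\|u_{<J}\|\le\|Df\|+\tfrac12\|u_{<J}\|+\tfrac12\|f_{\ge J}\| ,$$

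so that $\|u_{<J}\|\le2\|Df\|+\|f_{\ge J}\|$. Finally,

$$E\operatorname{var}(f|y)\le\|u\|^2=\|u_{<J}\|^2+\|f_{\ge J}\|^2,$$

which yields (8). □

The correction $Q$ is an Appell-type construction. Iterating a Poincaré inequality after removing means is familiar from higher-order concentration and Stein kernels (Adamczak and Wolff, 2015; Fathi, 2021). Here the device compares the prior with the posterior.

### 3.2 The Diffusion Produces Functions of Low Degree

Let $P_t^y$ be the semigroup of the posterior diffusion, that is, of (6) with $\theta=\pi/2$. Its drift is locally Lipschitz with linear growth, so the diffusion does not explode. It is reversible for $p(\omega|y)$.

**LEMMA 2.** *Let $\psi(\omega)$ be bounded, let $t>0$, and put $f(\omega,g)=P_t^y\psi(\omega)$ with $y=F(\omega)+g$. For every $J\ge1$,*

$$\|f_{\ge J}\|^2\le(\tau t/2)^J\,E_{p_0}\psi^2 .$$

PROOF. Fix $y$ and run the diffusion from $X_0=\omega$. Take an independent $m$-dimensional Brownian motion $B'$, and set

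$$W=\frac1{\sqrt t}\left[\int_0^t\frac{\nabla F(X_s)}{\sqrt\tau}\,dB_s+\int_0^t\Big(I-\frac{\nabla F\,\nabla F^{\mathsf T}(X_s)}{\tau}\Big)^{1/2}dB'_s\right].$$

The square root exists by (A2). By Lévy's characterization, $W\sim N(0,I_m)$.

Replacing $y$ by $y+\zeta$ adds the bounded term $\nabla F^{\mathsf T}\zeta$ to the drift. The corresponding Girsanov density is

$$\exp\Big(\frac1{\sqrt2}\int_0^t\langle\zeta,\nabla F\,dB_s\rangle-\frac14\int_0^t|\nabla F^{\mathsf T}\zeta|^2ds\Big).$$

With $a^2=\tau t/2$, this is the conditional expectation of $\exp(a\langle\zeta,W\rangle-a^2|\zeta|^2/2)$ given $B$. Therefore

$$P_t^{y+\zeta}\psi(\omega)=E\big[\psi(X_t)\exp\big(a\langle\zeta,W\rangle-a^2|\zeta|^2/2\big)\,\big|\,\omega,y\big]. \tag{10}$$

The exponential is the generating function of the Hermite polynomials $H_\nu$. For each multi-index $\nu$ we obtain

$$\partial_y^\nu P^y_t\psi(\omega)=a^{|\nu|}E[\psi(X_t)H_\nu(W)\,|\,\omega,y].$$

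Bessel's inequality then gives

$$\sum_{|\nu|=J}\frac{(\partial_g^\nu f)^2}{\nu!}\le a^{2J}P_t^y(\psi^2)(\omega).$$

Now average over $(\omega,g)$. The left side becomes $\sum_{j\ge J}\binom jJ\|f_j\|^2$, which is at least $\|f_{\ge J}\|^2$. The right side becomes $a^{2J}E_{p_0}\psi^2$, because the law of $\omega$ given $y$ is stationary for $P_t^y$. □

### 3.3 Decay of Correlations

**THEOREM 2.** *Assume (A1)–(A3), let $y$ be generated by (2), and let $\tau T\le1$. For every $\psi\in L^2(p_0)$ not depending on $y$,*

$$E\operatorname{var}\big(P_T^y\psi(\omega)\,\big|\,y\big)\le7\cdot2^{-T/4}\operatorname{var}_{p_0}\psi. \tag{11}$$

PROOF. The claim is trivial for $T<4$. Both sides are continuous in $\psi\in L^2(p_0)$, so we may take $\psi$ bounded, with mean zero and variance one. Put $J=\lfloor T/4\rfloor$, $f^t=P_t^y\psi$ and $A(t)=E\operatorname{var}(f^t|y)$.

Apply the energy identity for a reversible diffusion (Bakry, Gentil and Ledoux, 2014) at each $y$, and integrate over $y$. This shows that $A$ is absolutely continuous, with $A'(t)=-2\|Df^t\|^2$ for almost every $t$. By (10), $\nabla_gf^t$ is bounded, so Lemma 1 applies to $f^t$. By Lemma 2, $\|f^t_{\ge J}\|^2\le2^{-J}$ for $t\le T$. Thus

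$$A'(t)\le-\tfrac14\big(A(t)-3\cdot2^{-J}\big).$$

Since $A(0)\le1$, it follows that $A(T)\le e^{-T/4}+3\cdot2^{-J}\le7\cdot2^{-T/4}$. □

Inequality (11) involves neither dimension nor $L$. The logarithm in Theorem 1 arises because we need the right side to be polynomially small in $m$.

## 4. FROM DECAY OF CORRELATIONS TO PATH SAMPLING

### 4.1 Bounds at a Fixed Point of the Path

Fix $\theta$. Let $K$ be the time-$T$ kernel of (6), and let $\hat K$ be the kernel of $M$ Euler steps. Define the following functions of $(y,\xi,\theta)$:

$$v=\operatorname{var}_\theta U,\qquad b^2=\operatorname{var}_\theta(KU),\qquad r=v+E_\theta|\partial_\theta U|,$$

$$e^2=\int \mathrm{TV}\big(K(\omega,\cdot),\hat K(\omega,\cdot)\big)^2\,p(\omega|\theta)\,d\omega .$$

**LEMMA 3.** *Assume (A1)–(A3), let $y$ be generated by (2), and let $T\ge1$ and $\tau T\le1$. For every $\theta$,*

$$Eb^2\le C\,2^{-T/8}m^2,\qquad Er\le Cm+Eb^2,\qquad Ee^2\le C\,dmL^2T^2/M .$$

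The first bound is where Theorem 2 enters. The proof is in Appendix A.1.

### 4.2 Proof of Theorem 1

For large $C_0$, Lemma 3 gives, uniformly in $\theta$,

$$(Eb^2)^{1/2}\le\frac{\varepsilon\delta}{C_0},\qquad Ev\le Er\le Cm,\qquad(Ee^2)^{1/2}\le\frac{C\delta}{N\sqrt{C_0}}, \tag{12}$$

where $C$ does not depend on $C_0$.

*Following the path.* Fix $(y,\xi)$, write $\bar U=U-E_\theta U$, and use the subscript $k$ for quantities at $\theta_k$. Direct differentiation gives

$$\partial_\theta p=\bar Up,\qquad\partial^2_\theta p=(\bar U^2-v+\partial_\theta U-E_\theta\partial_\theta U)\,p,\qquad|\partial_\theta^2\log z|\le r .$$

By Taylor's formula,

$$p_{k-1}=p_k-h\bar U_kp_k+R_k,\qquad\int|R_k|\,d\omega\le2h\int_{\theta_{k-1}}^{\theta_k}r\,d\theta. \tag{13}$$

Reversibility gives $(\bar U_kp_k)K_k=(K_k\bar U_k)p_k$, which has $L^1$ norm at most $b_k$. Replacing $K_k$ by $\hat K_k$ changes this norm by at most $2\sqrt{v_k}\,e_k$, by the Cauchy–Schwarz inequality. Applying $\hat K_k$ to (13), we obtain

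$$\mathrm{TV}(p_{k-1}\hat K_k,p_k)\le e_k+hb_k+h\sqrt{v_k}\,e_k+h\int_{\theta_{k-1}}^{\theta_k}r\,d\theta. \tag{14}$$

We construct an ideal chain with $\tilde\omega_0=\omega_0$ and $\tilde\omega_k\sim p_k$. From $\tilde\omega_{k-1}$, make a $\hat K_k$ move. By a maximal coupling, replace the result with a point $\tilde\omega_k'$ whose law is exactly $p_k$. Then draw $\tilde\omega_k$ from $K_k(\tilde\omega'_k,\cdot)$, maximally coupled with a second $\hat K_k$ move.

The actual chain can be made to agree with the ideal one until one of these couplings fails. At stage $k$, the probability of a failure is at most the bound (14) plus $e_k$. Summing over $k$ and averaging over $(y,\xi)$, we see from (12) that the two chains differ with probability at most

$$C\Big[(N+\sqrt m)\frac{\delta}{N\sqrt{C_0}}+\frac{\varepsilon\delta}{C_0}+\frac mN\Big]\le\frac\delta2 .$$

Since $p_N$ is the posterior, this proves the assertion about $\omega_N$.

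*The error of the estimate.* Let $\tilde\lambda$ be (7) computed from the ideal chain. By (4),

$$\begin{aligned}\tilde\lambda-\lambda={}&h\sum_k\big[\bar U_k(\tilde\omega_k)-K_k\bar U_k(\tilde\omega_k')\big]+h\sum_kK_k\bar U_k(\tilde\omega'_k)\\&+\Big[h\sum_kE_{\theta_k}U-\int_0^{\pi/2}E_\theta U\,d\theta\Big].\end{aligned}$$

The first term is a sum of martingale differences. Its second moment is at most $h^2\sum_kEv_k\le Cm/N$. The second term has mean absolute value at most $h\sum_kEb_k\le C\varepsilon\delta/C_0$. The third has mean absolute value at most $h\int Er\,d\theta\le Cm/N$.

Since $m/N\le\varepsilon^2\delta/C_0$, the inequalities of Chebyshev and Markov give $\Pr(|\tilde\lambda-\lambda|>\varepsilon)\le\delta/2$ for large $C_0$. Adding the probability that the chains differ completes the proof. □

## 5. TWO THEORETICAL EXAMPLES

In this section a *procedure* knows the prior completely, observes $y$, and may use unlimited computation and randomization. A *query* returns $F$ and all its derivatives at a point of the procedure's choice. We draw $F$ at random from a finite family. A procedure that fails on average then fails for some member of the family. All limits are as $d\to\infty$.

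### 5.1 A Star-Shaped Prior

Let $k$ be large, and let $R^2\ge32k$. By the Gilbert–Varshamov construction, there is a linear binary code of length $k$ that contains the all-ones word, has minimum distance at least $k/4$, and has $n=2^{\lfloor k/10\rfloor}$ words. Represent its words by unit vectors $u_1,\dots,u_n\in\{\pm k^{-1/2}\}^k$. Then $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$.

The *star prior* on $\mathbb R^k$ is the law of

$$x=Su_I+Z,$$

where $I$ is uniform on $\{1,\dots,n\}$, $S$ has density proportional to $e^{-s}$ on $[0,3R]$, and $Z\sim N(0,I_k)$, all independent.

Let $B_j$ be the open ball of radius $R$ about $2Ru_j$. These balls are disjoint. Call the concentric ball of radius $R/2$ the *core* of $B_j$. Let $\chi_j$ be translates of one smooth radial function with values in $[0,1]$, equal to one on the core and supported in $B_j$, with gradient at most $3/R$ and Hessian at most $C/R^2$.

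**LEMMA 4.** *The star prior has Poincaré constant at most $14$, and the Hessian of its log density has norm at most $9R^2$. It is invariant under a group of isometries that permutes the balls transitively. Each core has probability at least $e^{-2R}/n$.*

The proof is in Appendix A.2. Poincaré inequalities tensorize, so a product of star priors and standard normals satisfies (A1) once its coordinates are divided by four. We keep the original coordinates. To verify (A2), it then suffices that $F$ be $(\sqrt\tau/4)$-Lipschitz.

### 5.2 Example 1: The Threshold Has the Right Order

**THEOREM 3.** *For all large $d$ and $C/\log d\le\tau\le1$, there is a family of models with $m=d$ and a common prior, satisfying (A1)–(A3) with $L\le C\log^2d$, for which the following holds. Every procedure making at most $\exp(c\,\tau\log^2d)$ queries has, for some model in the family and for data generated by that model,*

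$$\Pr\big(|\hat\lambda-\log p(y)|\le0.1\big)<1/2 .$$

Thus the number of queries is superpolynomial whenever $\tau\log d\to\infty$.

PROOF. Put $R=\frac14\log d$, $A=\sqrt\tau R/12$ and $k=\lfloor A^2/400\rfloor$. For large $C$ we have $A^2\ge100R$.

Divide the coordinates into $\lfloor d/k\rfloor$ blocks with independent star priors. Any remaining coordinates are standard normal, and the corresponding outputs of $F$ are zero. On each block let

$$F(x)=A\sum_j\chi_j(x)\,u_{\sigma(j)},$$

where the labels $\sigma(j)$ are uniform on $\{1,\dots,n\}$ and independent over indices and blocks. This map is $(\sqrt\tau/4)$-Lipschitz. A query reveals at most one label in each block.

Each block of the true parameter lies in a core with probability at least $d^{-1/2}$. With probability $1-o(1)$, some block does. Consider the first such block. Let $B_J$ be the ball containing its true value, and let $l=\sigma(J)$. The data for this block are $y^\circ=Au_l+g^\circ$, and $|g^\circ|\le A/10$ with probability $1-o(1)$.

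Let $n_l$ be the number of balls in this block with label $l$. By symmetry, these balls contribute $n_lf_l(y^\circ)$ to the marginal density of $y^\circ$. The function $f_l$ does not depend on $\sigma$, and

$$f_l(y^\circ)\ge e^{-2R}\phi(g^\circ)/n .$$

Outside these balls, $F$ is at distance at least $\sqrt3A/2$ from $Au_l$. The rest of the space therefore contributes at most $\phi(g^\circ)e^{-A^2/4}$. Since $ne^{2R-A^2/4}\to0$,

$$\log p(y^\circ)=\log n_l+\log f_l(y^\circ)+o(1). \tag{15}$$

Now tell the procedure which block this is, the values of $l$ and $g^\circ$, and everything about the other blocks. By (15), it still has to estimate $\log n_l$ within $0.1+o(1)$. Given this information, $J$ is uniform, and the other labels in the block are independent and uniform.

With at most $\sqrt n$ queries, the procedure sees the label $l$ with probability $o(1)$. If it does not, the conditional law of $n_l-1$ is binomial with $n(1-o(1))$ trials and success probability $1/n$, and so is asymptotically Poisson with mean one. An interval of length $0.2+o(1)$ contains at most one of $\log1,\dots,\log4$, and $\Pr(n_l\ge4)<0.1$. The probability of success is thus at most $e^{-1}+o(1)$. Finally, $\sqrt n\ge\exp(c\,\tau\log^2d)$. □

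### 5.3 Example 2: The Geometric Path Cannot Be Sampled

**THEOREM 4.** *For all large $d$ and $C/\sqrt d\le\tau\le1$, there is a family of models with $d/2\le m\le d$ and a common prior, satisfying (A1)–(A3) with $L\le Cd$, for which the following holds. For every procedure making at most $\exp(c\,\tau d)$ queries, there is a model in the family such that, for data generated by it, the expected total variation distance between the law of the output and*

$$p_{1/2}(\omega)\propto p_0(\omega)\,\phi(y-F(\omega))^{1/2}$$

*exceeds $1/2$.*

PROOF. Put $R=\sqrt d$, $k=\lfloor c_1\tau d\rfloor$, $m=d-k$ and $s=\sqrt\tau/16$, where $c_1\le1/32$ is chosen below. Let $\omega=(x,w)$, where $x$ has the star prior and $w\sim N(0,I_m)$. For a hidden uniform index $J$, set

$$F(x,w)=s\,(1-\chi_J(x))\sin w,$$

with the sine taken coordinatewise. The Lipschitz constant is at most $4s=\sqrt\tau/4$.

The density $p_{1/2}$ is proportional to $p_0\exp(\langle y,F\rangle/2-|F|^2/4)$. On the core of $B_J$ we have $F=0$, so the core has unnormalized mass at least $e^{-2R}/n$. The set $\{x\notin B_J\}$ has unnormalized mass at most

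$$Z_1=E_w\exp\big(s\langle y,\sin w\rangle/2-s^2|\sin w|^2/4\big).$$

With probability at least $1-1/n$, the true $x$ lies outside $B_J$, and then $y=s\sin w^*+g$. On this event, integrate over $g$ and use the symmetry of $\sin w^*$ to obtain

$$EZ_1\le\Big[E\exp\big(-(s^2-s^4)\sin^2(w_1)/8\big)\Big]^m\le e^{-c_2\tau d}$$

for a universal $c_2>0$. Choose $c_1\le c_2/4$, and take $C$ so large that $2R\le c_2\tau d/4$. Then $p_{1/2}(x\in B_J)\to1$ in probability.

Compare this model with the one in which $\chi_J$ is replaced by zero. The data agree with probability at least $1-1/n$, and so do the answers to all queries with $x\notin B_J$. In the comparison model the procedure's behavior is independent of $J$. With at most $\sqrt n$ queries, it therefore queries or outputs a point with $x\in B_J$ with probability $o(1)$. Finally, $\sqrt n\ge\exp(c\,\tau d)$. □

At fixed accuracy and $\tau=1/T$, Theorem 1 applies to these same models. The noise path is followed in polynomial time, whereas one draw from the midpoint of the geometric path costs $\exp(cd/\log d)$ queries. Theorem 4 concerns the draws required by (1). It does not say that a run which fails to equilibrate on the geometric path must return a wrong answer.

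## 6. SUMMARY AND FURTHER RESEARCH

For smooth Gaussian regression models with data generated by the model, a spectral gap for the prior is enough to compute the marginal likelihood and to sample the posterior, provided that the Fisher information is below that gap by a logarithmic factor. One path serves for all such models. The logarithm cannot be replaced by a factor of smaller order, and the choice of path can change the cost of its draws from polynomial to nearly exponential.

Several questions remain. First, Theorems 1 and 3 fix the order of the threshold but not its constant. At $\tau=K/\log d$ with $K$ large, we have a lower bound of $d^{cK}$ queries and no matching algorithm. Second, Example 1 depends on exponential tails. For normal priors, or under a logarithmic Sobolev inequality, a small constant $\tau$ may suffice. We also do not know whether the logarithm is needed in Corollary 1. Third, our guarantee extends at once to data whose density is at most $\kappa\,p(y)$, with $\delta$ replaced by $\kappa\delta$, but it says nothing about gross misspecification. Finally, versions for discrete parameters and for binary or count data would be useful, and would require a substitute for the Hermite expansion in Lemmas 1 and 2.

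## APPENDIX

### A.1 Proof of Lemma 3

*Moments.* Shifting $F$ and $y$ by the same vector changes nothing, so assume $E_{p_0}F=0$. Since $\tau\le1$, (A1) gives

$$E_{p_0}|F|^2\le m,\qquad\operatorname{var}_{p_0}|F|^2\le4m .$$

Lipschitz functions concentrate exponentially under (A1) (Bakry, Gentil and Ledoux, 2014), so also $E_{p_0}|F|^8\le Cm^4$.

Let $\omega$ be drawn from $p(\omega|\theta)$ given $(y,\xi)$. By (5), its unconditional law is $p_0$. Hence each of $|F(\omega)|$, $|y|$, $|\xi|$, $|G_\theta(\omega)|$ and $|G'_\theta(\omega)|$ has eighth moment at most $Cm^4$.

*The bound on $b$.* Expanding (4) gives

$$U=\text{constant}+\langle w,F(\omega)\rangle-\sin\theta\cos\theta\,|F(\omega)|^2,\qquad w=y\sin2\theta+\xi\cos2\theta .$$

Therefore $b^2\le2|w|^2\Gamma+2\Gamma'$, where

$$\Gamma=\sum_i\operatorname{var}_\theta(KF_i),\qquad\Gamma'=\operatorname{var}_\theta(K|F|^2).$$

By (5), $K$ is the posterior semigroup for the regression function $F\sin\theta$ and the data $y_\theta$. With $\alpha=7\cdot2^{-T/4}$, Theorem 2 gives $E\Gamma\le\alpha m$ and $E\Gamma'\le4\alpha m$. Also $\Gamma\le E_\theta|F|^2$, so $E(|w|^4\Gamma)\le Cm^3$. Thus

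$$E(|w|^2\Gamma)\le(E\Gamma)^{1/2}\big(E|w|^4\Gamma\big)^{1/2}\le C\sqrt\alpha\,m^2,$$

which proves the first bound.

*The bound on $r$.* The energy identity and the spectral theorem give

$$v-b^2\le2T\,E_\theta|\nabla_\omega U|^2 .$$

Here $\nabla_\omega U=\nabla F^{\mathsf T}(G'_\theta\sin\theta+G_\theta\cos\theta)$. Hence $Ev\le C\tau Tm+Eb^2\le Cm+Eb^2$. Moreover, $\partial_\theta U=|G_\theta|^2-|G'_\theta|^2$ has mean absolute value at most $Cm$.

*The bound on $e$.* Let $\mu$ be the drift in (6), and let $X$ be the stationary diffusion. Write $t'$ for the last multiple of $T/M$ not exceeding $t$. Girsanov's theorem, with the usual localization, and Pinsker's inequality give

$$Ee^2\le\frac18\int_0^TE|\mu(X_t)-\mu(X_{t'})|^2\,dt .$$

By (A2) and (A3),

$$|\mu(x)-\mu(x')|\le\big(L+1+L|G_\theta(x)|\big)\,|x-x'| .$$

Write (6) forward and backward in time, using reversibility, and subtract. The drifts cancel, and $X_t-X_{t'}$ equals $2^{-1/2}$ times a difference of two Brownian increments (Lyons and Zheng, 1988). Hence $E|X_t-X_{t'}|^4\le C(dT/M)^2$. By the Cauchy–Schwarz inequality, the integrand is at most $CL^2m\,dT/M$. □

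### A.2 Proof of Lemma 4

Integration by parts gives Hardy's inequality,

$$E(\psi(S)-\psi(0))^2\le4E\psi'(S)^2 .$$

Applying it along each ray gives $E(f(x)-f(Z))^2\le4E|\nabla f(x)|^2$.

The set $\{u_j\}$ is symmetric and $ES^2\le2$. By Jensen's inequality, the ratio of the star density to $\phi$ at any point $x_0$ satisfies

$$E\exp\big(S\langle x_0,u_I\rangle-S^2/2\big)\ge e^{-1}.$$

The Gaussian Poincaré inequality then gives $\operatorname{var}f(Z)\le e\,E|\nabla f(x)|^2$. Consequently,

$$\operatorname{var}f(x)\le2E(f(x)-f(Z))^2+2\operatorname{var}f(Z)\le14\,E|\nabla f(x)|^2 .$$

The Hessian of the log density is $\operatorname{cov}(Su_I|x)-I_k$, which has norm at most $9R^2$. Coordinatewise multiplication by the sign vectors of codewords preserves the prior and permutes the balls transitively.

Finally, $x$ lies in a core if $|S-2R|<R/4$ and $|Z|<R/4$. Since $k\le R^2/32$, the second event has probability at least $1/2$. For large $R$, the two events together have probability at least $e^{-2R}$. By symmetry, all cores have the same probability. □
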